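\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ff}{\varphi}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\PGL}{\operatorname{PGL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Universal Fluctuations: Sums and Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\emph{Keywords:} free probability, random matrices, second
order freeness, Chebyshev polynomials.\quad
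\emph{MSC:} 60B20, 46L54, 39B32.

\section{Introduction}
The global fluctuations of a unitarily invariant one-matrix model in
the one-cut regime are universal \cite{AJM,J}: whatever the
potential, the Chebyshev polynomials of an interval diagonalize the
limiting covariance of traces, with variances $1,2,3,\dots$. Mingo
and Speicher \cite{MS} obtained this covariance algebraically as a
solution of the Schwinger-Dyson equations, and stressed that it has
no counterpart for the joint fluctuations of several matrices. A sum
or a product of independent matrix models, however, is again a single
unitarily invariant matrix. When does it again have the universal
covariance?

We answer this for any number of independent unitarily invariant
Hermitian matrices with the one-cut covariance. For products we
assume that the interval of each factor lies in $(0,\infty)$ and
carries its limiting eigenvalue distribution. A sum is universal
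exactly when all summands but one have Gaussian or Wishart limits and
the remaining one belongs to an explicit three-parameter family
(Theorem~\ref{thm:sum}). For polynomial potentials this leaves only
Gaussian matrices. For products there is a parallel family, and there
are also exceptional solutions attached to the dihedral groups
(Theorem~\ref{thm:product}). The smallest exception consists of three
positive definite matrix models whose product is universal, although
no product of two of them is. Both theorems rest on the solution of a
functional equation for divided differences (Theorem~\ref{thm:FE}).

\section{Notations and Prerequisites}

\subsection{Free probability theory}
Our reference for free probability is \cite{NS}. We write
$G_a(x)=\sum_{n\geq0}\ff_1(a^n)x^{-n-1}$ for the Cauchy transform of
an element $a$ with respect to a unital trace $\ff_1$. Two formal
Laurent series with a simple pole at $w=0$ are defined by
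$$G_a(K_a(w))=w,\qquad L_a(w)\,G_a(L_a(w))=1+w,$$
the second one only if $\ff_1(a)\neq0$. Their residues are $1$ and
$\ff_1(a)$. For free $a_1,a_2$, Voiculescu's theorems on the $R$- and
the $S$-transform say that
\begin{equation}\label{eq:RS}
K_{a_1+a_2}=K_{a_1}+K_{a_2}-\frac1w,\qquad
L_{a_1a_2}=\frac w{1+w}\,L_{a_1}L_{a_2}.
\end{equation}

\subsection{Freeness of second order}
We work in a second order non-commutative probability space
$(\cA,\ff_1,\ff_2)$. Thus $\ff_2$ is a symmetric bilinear form on
$\cA$ which vanishes when one argument is a scalar or a commutator. A
random matrix ensemble has a second order limit distribution if the
expectations of normalized traces converge to $\ff_1$, the
covariances of traces converge to $\ff_2$, and all higher cumulants
of traces tend to zero. Two independent ensembles of this kind, one
of them unitarily invariant, have a joint second order limit
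distribution, in which they are free of second order \cite{MSS}.

We need the following part of the definition. If $a_1,a_2$ are free
of second order, then they are free, and for centered
$p,\tilde p\in\CC[a_1]$, $q,\tilde q\in\CC[a_2]$ and $n,m\geq1$,
\begin{equation}\label{eq:spoke}
\begin{gathered}
\ff_2(p,q)=\ff_2\bigl(p,(\tilde p\tilde q)^m\bigr)
=\ff_2\bigl(q,(\tilde p\tilde q)^m\bigr)=0,\\
\ff_2\bigl((pq)^n,(\tilde p\tilde q)^m\bigr)
=n\,\delta_{nm}\,\ff_1(p\tilde p)^n\,\ff_1(q\tilde q)^n .
\end{gathered}
\end{equation}
The same then holds for power series with centered coefficients.
Throughout, $a_1,\dots,a_k$ denote elements each of which is
\emph{free of second order from the algebra generated by its
predecessors}. This covers the limits of independent unitarily
invariant ensembles.

\subsection{The Chebyshev polynomials and universal elements}
As in \cite{MS}, $C_n$ and $S_n$ are the Chebyshev polynomials of the
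first and second kind for $[-2,2]$. Their generating functions are
\begin{equation}\label{eq:gen}
\sum_{n\geq1}C_n(x)\frac{z^n}n=-\log(1-xz+z^2),\qquad
\sum_{n\geq1}S_{n-1}(x)z^n=\frac1{z+z^{-1}-x}.
\end{equation}

\begin{definition}
An element $a$ with real moments is \emph{universal}, with parameters
$b\in\RR$ and $r>0$, if $\tilde a:=(a-b)/r$ satisfies
$$\ff_2\bigl(C_n(\tilde a),C_m(\tilde a)\bigr)=n\,\delta_{nm}
\qquad(n,m\geq1).$$
\end{definition}

Put $\alpha_n:=\ff_1(S_{n-1}(\tilde a))$. The moments of $a$ are
encoded in the series
\begin{equation}\label{eq:g}
g(z):=\sum_{n\geq1}\alpha_nz^n=r\,G_a\bigl(b+r(z+z^{-1})\bigr).
\end{equation}
If $g$ is a polynomial, then the distribution of $a$ is the solution
found in \cite{MS} of the first and second order Schwinger-Dyson
equations for the potential $V$ given by
\begin{equation}\label{eq:V}
r\,V'(b+rx)=\sum_{n\geq1}\alpha_nC_n(x).
\end{equation}
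In this case we say that $a$ \emph{has a polynomial potential}.

By a \emph{convex model} we mean the ensemble with density
proportional to $\exp\{-N\Tr V(A)\}$ on the Hermitian $N\times N$
matrices with spectrum in a compact interval $J$. Here $V$ is
required to be analytic with $V''>0$ on $J$, and the support
$[b-2r,b+2r]$ of its equilibrium measure has to lie in the interior
of $J$. A convex model has a second order limit distribution, which
is universal with parameters $b,r$; see \cite{J} and
\cite[Propositions 1.1 and 5.2]{BG}. The next lemma will turn our
algebraic solutions into random matrices.

\begin{lemma}\label{lem:real}
There is an $\varepsilon_0>0$ with the following property. If the
series $g$ of a universal element converges and satisfies
$|g(z)-z|<\varepsilon_0$ for $|z|<3$, then the element is the limit
of a convex model on $J=[b-\frac52r,b+\frac52r]$.
\end{lemma}

\begin{proof}
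We may take $b=0$, $r=1$. We have
$|\alpha_n|\leq\varepsilon_03^{-n}$ for $n\geq2$, and
$|S_{n-1}|\leq n2^{n-1}$ on $J$. So \eqref{eq:V} defines an analytic
$V$ on $J$, and for small $\varepsilon_0$ both
$V''=\sum n\alpha_nS_{n-1}$ and $\sum\alpha_nS_{n-1}$ are positive
there. The latter is the density, relative to the semicircle law, of
a probability measure with Cauchy transform $G(z+z^{-1})=g(z)$. On
$[-2,2]$ the two boundary values of $G$ add up to
$g(z)+g(z^{-1})=V'(z+z^{-1})$. On both components of
$J\setminus(-2,2)$ the function $V'-2G$ is increasing, and it
vanishes at $\pm2$. Hence our measure satisfies the Euler-Lagrange
conditions which characterize the equilibrium measure.
\end{proof}

\subsection{Divided differences}
We write $\Delta f:=f(u)-f(v)$. For a formal Laurent series
$f=m/w+\sum_{n\geq0}c_nw^n$ with $m\neq0$ we put
$$[f](u,v):=\frac{\Delta f}{m\,\Delta(1/w)}
=1-\frac{uv}m\sum_{n\geq1}c_n\frac{u^n-v^n}{u-v}.$$
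The coefficient of $v$ in $[f]$ is $-\frac1m\sum_{n\geq1}c_nu^n$.
Thus $[f]$ determines $f$ up to an affine transformation, and $[f]=1$
if and only if $f$ is a M\"obius transformation. Moreover, if $f_i$
has residue $m_i$, then
\begin{equation}\label{eq:linear}
\prod_{i=1}^k[f_i]=[f_0]\quad\Longrightarrow\quad
\frac{f_0}{m_0}-\frac1w
=\sum_{i=1}^k\Bigl(\frac{f_i}{m_i}-\frac1w\Bigr)+\text{const}.
\end{equation}

\subsection{Fluctuations of sums and products}
Let $F_a$ stand for $K_a$ when we deal with sums, and for $L_a$ when
we deal with products. In either case put
$$\Phi_a(u,v):=\ff_2\Bigl(\log\bigl(1-\tfrac a{F_a(u)}\bigr),
\log\bigl(1-\tfrac a{F_a(v)}\bigr)\Bigr),\qquad
Q_a:=[F_a]\exp\Phi_a .$$

\begin{proposition}\label{prop:Q}
Let $a_0=a_1+a_2$, or let $a_0=a_1a_2$ with
$\ff_1(a_1)\ff_1(a_2)\neq0$. Then $Q_{a_0}=Q_{a_1}Q_{a_2}$.
\end{proposition}

We claim no novelty for this. For sums it is the theorem of Collins,
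Mingo, \'Sniady and Speicher \cite[Theorem 2.11]{CMSS}, since
$\partial_u\partial_v\log Q_a$ is their second order $R$-transform.
For products, a functional formula has been given by Arizmendi,
Lionni and Sigarreta \cite{ALS}. We include a proof of the form that
we need. It uses Haagerup's factorization of the resolvent \cite{H}.

\begin{proof}
Write $F_i=F_{a_i}$ and $\Phi_i=\Phi_{a_i}$. For sums put $\theta=1$
and $T_i=F_i-1/w$. For products put $\theta=1+1/w$ and
$T_i=F_i/\theta$. By \eqref{eq:RS} we have $T_0=T_1+T_2$ or
$T_0=T_1T_2$, respectively. In both cases, expanding gives
\begin{align}
(F_1-a_1)(F_2-a_2)-\theta\,(a_1-T_1)(a_2-T_2)&=(F_0-a_0)/w,
\label{eq:fac}\\
\Delta F_1\,\Delta F_2-\theta(u)\theta(v)\,\Delta T_1\,\Delta T_2
&=\Delta(1/w)\,\Delta F_0.\label{eq:fac2}
\end{align}
Put $e_i:=(F_i-a_i)^{-1}(a_i-T_i)=(F_i-T_i)(F_i-a_i)^{-1}-1$. This is
a power series without constant term, and it is centered because
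$F_i-T_i=1/G_{a_i}(F_i)$. The resolvent identity gives
$\ff_1(e_i(u)e_i(v))=-\Delta T_i/\Delta F_i$.

By \eqref{eq:fac}, the series $1-a_0/F_0$ agrees, up to a scalar
factor in $1+w\CC[[w]]$, with
$$(1-a_1/F_1)\,(1-\theta e_1e_2)\,(1-a_2/F_2).$$
On $1+w\cA[[w]]$ the logarithm turns products into sums modulo
commutators, since $(\log P)'\equiv P^{-1}P'$ modulo commutators. So
\eqref{eq:spoke} and \eqref{eq:fac2} yield
$$\Phi_0-\Phi_1-\Phi_2
=\sum_{n\geq1}\frac1n\Bigl(\theta(u)\theta(v)
\frac{\Delta T_1\,\Delta T_2}{\Delta F_1\,\Delta F_2}\Bigr)^n
=-\log\frac{[F_0]}{[F_1][F_2]},$$
which is the assertion.
\end{proof}

\begin{lemma}\label{lem:zeta}
Let $a$ have real moments, let $b\in\RR$ and $r>0$, and let $\zeta$
be the unique Laurent series with a simple pole such that
\begin{equation}\label{eq:zeta}
F_a=b+\zeta+r^2/\zeta .
\end{equation}
Then $a$ is universal with parameters $b,r$ if and only if
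$Q_a=[\zeta]$.
\end{lemma}

\begin{proof}
With $z=r/\zeta$ we have $F_a-a=\zeta(1-\tilde az+z^2)$, so by
\eqref{eq:gen}
$$\Phi_a=\sum_{n,m\geq1}\ff_2\bigl(C_n(\tilde a),C_m(\tilde a)\bigr)
\frac{z(u)^nz(v)^m}{nm}.$$
As $z$ has a simple zero at $w=0$, universality is equivalent to
$\Phi_a=-\log(1-z(u)z(v))$. It remains to note that
$[F_a]=[\zeta]\,(1-z(u)z(v))$.
\end{proof}

\section{A functional equation for divided differences}

Proposition~\ref{prop:Q} and Lemma~\ref{lem:zeta} lead us to ask when
a product of divided differences is again a divided difference. The
answer involves finite groups of M\"obius transformations. Recall
Klein's list: a finite subgroup of $\PGL_2(\CC)$ is cyclic, dihedral,
tetrahedral, octahedral or icosahedral.

\begin{definition}
A \emph{basic invariant} of a finite group $\cG\subset\PGL_2(\CC)$ is
a $\cG$-invariant rational function of degree $|\cG|$, that is, a
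generator of the field of invariants. A \emph{real dihedral group} is
a finite non-cyclic subgroup of $\PGL_2(\RR)$.
\end{definition}

A real dihedral group has order $2n$ with $n\geq2$. It consists of a
cyclic group of $n$ \emph{rotations}, which preserve the upper half
plane, and of $n$ \emph{reflections}, which are involutions and
interchange the two half planes. A rotation other than the identity
has no fixed point in $\RR\cup\{\infty\}$. We call the rotation group
and the $n$ groups generated by a reflection the $n+1$
\emph{components}.

\begin{theorem}\label{thm:FE}
Let $k\geq2$ and let $\zeta_0,\dots,\zeta_k$ be formal Laurent series
with real coefficients and a simple pole at $0$. Assume that none of
$\zeta_1,\dots,\zeta_k$ is a M\"obius transformation. Then
\begin{equation}\label{eq:FE}
[\zeta_1]\cdots[\zeta_k]=[\zeta_0]
\end{equation}
holds if and only if $\zeta_0$ is a basic invariant of a real
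dihedral group with $k$ components and $\zeta_1,\dots,\zeta_k$ are
basic invariants of these components, one for each. In particular,
there is no solution for $k=2$.
\end{theorem}

The coefficients of $-\log[\zeta]$ are the Grunsky coefficients of
$\zeta$, so the theorem says when a sum of Grunsky matrices of real
series is again one. No convergence is assumed. The argument with two
fixed points in the proof is the usual one for dilations of an affine
plane, and the connection between partitions of groups and Frobenius
groups is classical; see \cite{B}.

\begin{proof}
If $\zeta$ is a basic invariant of a group $\cG$, then for generic
$v$ the zeros of $u\mapsto\zeta(u)-\zeta(v)$ are the points
$\gamma(v)$, $\gamma\in\cG$. Hence $[\zeta]$ equals
$\prod_{\gamma\neq1}(u-\gamma(v))$ up to a factor of the form
$p(u)q(v)$. Every $\gamma\neq1$ in a real dihedral group lies in
exactly one component. So, for the invariants in the theorem, the
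quotient of the two sides of \eqref{eq:FE} has the form $p(u)q(v)$.
It equals $1$ for $u=0$ and for $v=0$, and hence identically.

Now assume \eqref{eq:FE}. We may take all residues to be $1$.

\emph{Step 1: the series are rational.} We have
$$\prod_{i=1}^k\Delta\zeta_i=\Delta\zeta_0\cdot\Delta(1/w)^{k-1}.$$
Since $f\otimes h\mapsto f(u)h(v)$ is injective, this is an identity
in $\CC((w))\otimes_\CC\CC((w))$. Let $\Omega$ be an algebraic
closure of $\CC((w))$ and $\Gamma=\operatorname{Aut}(\Omega/\CC)$.
Let $\Gamma_i$ and $\Gamma_w$ be the stabilizers of $\zeta_i$ and of
$w$. For $\sigma\in\Gamma$ apply to our identity the ring
homomorphism
$$f\otimes h\mapsto\sigma(h)\sum_{l\geq0}f^{(l)}\frac{t^l}{l!}
\in\Omega[[t]].$$
The image of $\Delta\zeta_i$ has order $1$ in $t$ if
$\sigma\in\Gamma_i$, and order $0$ otherwise; likewise for
$\Delta(1/w)$. Comparing orders gives an identity of indicator
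functions on $\Gamma$,
\begin{equation}\label{eq:count}
1_{\Gamma_1}+\dots+1_{\Gamma_k}=1_{\Gamma_0}+(k-1)1_{\Gamma_w}.
\end{equation}
As $\Omega$ is algebraically closed of characteristic zero, the fixed
fields of $\Gamma_i$ and $\Gamma_w$ are $\CC(\zeta_i)$ and $\CC(w)$.
Our assumption thus says that $\Gamma_i\neq\Gamma_w$ for $i\geq1$.

No group is the union of two proper subgroups. By \eqref{eq:count} we
have $\Gamma_w\subset\Gamma_1\cup\Gamma_2$, so we may assume
$\Gamma_w\subsetneq\Gamma_1$. Also
$\Gamma_1\subset\Gamma_0\cup\Gamma_w$, and hence
$\Gamma_1\subset\Gamma_0$. The right hand side of \eqref{eq:count}
therefore equals $k$ on $\Gamma_w$. So $\Gamma_w$ lies in every
$\Gamma_i$, which means that all $\zeta_i$ are rational functions.
Furthermore, $\Gamma_0\setminus\Gamma_w$ is the disjoint union of the
non-empty sets $\Gamma_i\setminus\Gamma_w$, $i\geq1$.

\emph{Step 2: colours.} Let $E$ be the Galois closure of $\CC(w)$
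over $\CC(\zeta_0)$, with Galois group $\cG$. Let $\cG_i$ and $\cH$
be the stabilizers of $\zeta_i$ and $w$ in $\cG$. By Step 1,
\begin{equation}\label{eq:part}
\cG\setminus\cH=\bigsqcup_{i=1}^k(\cG_i\setminus\cH),\qquad
\cH\subsetneq\cG_i\subsetneq\cG .
\end{equation}
The group $\cG$ acts faithfully and transitively on the set
$X=\{\xi\in E:\zeta_0(\xi)=\zeta_0(w)\}$ of conjugates of $w$. By
\eqref{eq:part}, for distinct $\xi,\eta\in X$ there is exactly one
$i\geq1$ with $\zeta_i(\xi)=\zeta_i(\eta)$. We call it the
\emph{colour} of $\{\xi,\eta\}$. Since the $\zeta_i$ have real
coefficients, the conjugation of coefficients on $\CC(w)$ extends to
an automorphism $\iota$ of $E$. It permutes $X$ and normalizes $\cG$
and each $\cG_i$. Both $\cG$ and $\iota$ preserve colours.

We claim that a colour preserving permutation $\pi$ of $X$ with two
fixed points $\xi\neq\eta$ is the identity. Let $i$ be the colour of
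$\{\xi,\eta\}$, and consider any $\omega\in X$ with
$\zeta_i(\omega)\neq\zeta_i(\xi)$. Such points exist because
$\cG_i\neq\cG$. The colours $j$ of $\{\xi,\omega\}$ and $l$ of
$\{\eta,\omega\}$ differ from $i$, and hence from each other. Now
$\zeta_j$ and $\zeta_l$ take the same values at $\pi(\omega)$ as at
$\omega$, so $\pi(\omega)=\omega$. The same argument for the fixed
points $\xi,\omega$ shows that $\pi$ fixes all points at which
$\zeta_j$ differs from $\zeta_j(\xi)$. The only point not yet covered
is $\xi$, and the claim follows.

\emph{Step 3: $\cH$ is trivial.} Suppose not. By Step 2, $\cG$ is
then a Frobenius group on $X$. By Frobenius' theorem, the identity
and the elements without fixed points form a normal subgroup $\cT$,
which acts simply transitively. Put $\cT_i=\cT\cap\cG_i$, so that
$\cG_i=\cT_i\cH$. By \eqref{eq:part} the $\cT_i$ are non-trivial
proper subgroups of $\cT$, and each $\tau\neq1$ in $\cT$ lies in
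exactly one of them. In particular $\cT$ is not cyclic. As $\cH$ acts
freely by conjugation on $\cT_i\setminus\{1\}$, we also have
$|\cT_i|\geq3$.

Let $d=|X|$, and consider the local monodromy of $\zeta_0$ at a
branch point, of order $e$, say. By Step 2, all its cycles on $X$
have length $e$, apart from at most one fixed point. Its contribution
to the Riemann-Hurwitz formula for $\zeta_0$ is therefore at least
$(d-1)(1-1/e)$, with equality exactly when there is a fixed point.
These contributions add up to $2d-2$, so $\sum(1-1/e)\leq2$. On the
other hand,
$$2\operatorname{genus}(E)-2=|\cG|\Bigl(\sum(1-1/e)-2\Bigr).$$
So the genus is $0$ or $1$, and in the second case every local
monodromy has a fixed point in $X$.

If the genus is $0$, then $\cG$ is on Klein's list. The Frobenius
groups there are the dihedral groups of twice odd order, where $\cT$
is cyclic, and the tetrahedral group, where $|\cT|=4$. We have
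excluded both.

So $E$ is the function field of a torus $\CC/\Lambda$. The stabilizer
in $\cG$ of a point of the torus is generated by a local monodromy.
It thus fixes a point of $X$ and meets $\cT$ trivially. Hence $\cT$
acts freely on the torus, that is, by translations. Take
$\tau\in\cT_i$ of prime order $p$, and $\tau'\in\cT_j$ with $j\neq i$.
Then $\tau\tau'\in\cT_l$ for some $l\neq j$, and
$(\tau')^p=(\tau\tau')^p\in\cT_j\cap\cT_l=\{1\}$. Exchanging the
roles of $i$ and $j$, we see that $\cT$ has exponent $p$. Being
non-cyclic, it is the full $p$-torsion $\Lambda/p\Lambda$. The
$\cT_i$ are then all its subgroups of order $p$, and $p\geq3$.

The automorphism $\iota$ induces an antiholomorphic automorphism of
the torus. Its linear part has the form $z\mapsto\lambda\bar z$, so
it acts on $\Lambda$ by an invertible integer matrix of trace zero.
Modulo $p$ this matrix preserves every line $\cT_i$, so it is a
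non-zero scalar. This forces $p=2$, a contradiction.

\emph{Step 4: the group is real.} We now have $E=\CC(w)$ and
$\cG\subset\PGL_2(\CC)$, and $\zeta_0$ and $\zeta_i$ are basic
invariants of $\cG$ and $\cG_i$. By \eqref{eq:part}, $\cG$ is not
cyclic, so by Klein's list $|X|=|\cG|$ is even. The involution
$\iota$ fixes $w$, and hence a second point of $X$. By Step 2 it
fixes all of $X=\{\gamma(w):\gamma\in\cG\}$. Thus $\cG$ is a real
dihedral group. One of the $\cG_i$ contains a generator of the
rotation group and, being proper, equals this group. The others
contain no rotation except $1$. By \eqref{eq:part} they are the
remaining components.
\end{proof}

\section{Sums of unitarily invariant ensembles}

In this section $\zeta$ is defined by \eqref{eq:zeta} with $F_a=K_a$.

\begin{definition}
A universal element is \emph{of Wishart type} if $\zeta$ is a
M\"obius transformation, that is, $\zeta=1/w-\beta$ for some
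$\beta\in\RR$.
\end{definition}

The $R$-transform is then $b-\beta+r^2w/(1-\beta w)$. Up to a shift,
this is for $\beta=0$ the limit of a Gaussian matrix of variance
$r^2$. For $\beta\neq0$ it is the limit of $\beta ZZ^*/N$, where $Z$
is a standard complex Gaussian $N\times M$ matrix and
$M/N\to r^2/\beta^2$; see \cite{KMS} for the fluctuations.

\begin{theorem}\label{thm:sum}
Let $a_1,\dots,a_k$, $k\geq2$, be universal and free of second order,
with data $b_i,r_i,\zeta_i$. Then $a_1+\dots+a_k$ is universal if and
only if, after renumbering, $a_2,\dots,a_k$ are of Wishart type, with
parameters $\beta_j$, and for some $c\in\RR$
\begin{equation}\label{eq:sum}
\frac{r_1^2+s}{\zeta_1+c}-\frac{r_1^2}{\zeta_1}
=\sum_{j=2}^k\frac{r_j^2\,w}{1-\beta_jw},
\qquad\text{where } s:=\sum_{j=2}^kr_j^2 .
\end{equation}
Given $a_2,\dots,a_k$ of Wishart type, each choice of $b_1,r_1,c$
determines exactly one such distribution of $a_1$, as a formal
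sequence of moments. If $r_1$ is large and $|c|$ is small, depending
on $r_1$, then both $a_1$ and the sum have the limit distributions of
convex models.
\end{theorem}

The closest earlier result is that of Mingo, \'Sniady and Speicher
\cite[Section 4]{MSS}, who showed that the joint fluctuations of
independent matrix models depend on the potentials. This does not
decide whether a given function of the matrices is universal. The
formula of \cite{CMSS} computes the covariance of any given sum, and
it is noted there that the second order cumulants of Gaussian and
Wishart matrices vanish. The theorem shows that the second order
cumulants of two or more other universal summands can never add up to
those of a universal sum.

One may view this as a statement of Cram\'er type. It needs the
second order, since Cram\'er's theorem fails for free convolution
\cite{BV}. It is also a question about classical matrices only. The
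quantum matrices of \cite{MS} are characterized by being free from
the scalar matrices, and this property passes from a family to all
polynomials in it.

\begin{proof}
Suppose that $a_0=a_1+\dots+a_k$ is universal. By
Proposition~\ref{prop:Q} and Lemma~\ref{lem:zeta} we have
$[\zeta_1]\cdots[\zeta_k]=[\zeta_0]$. Put $y_i:=r_i^2/\zeta_i$.
Subtracting \eqref{eq:linear} from \eqref{eq:RS}, and using
$y_i(0)=0$, we get
\begin{equation}\label{eq:ysum}
y_0=y_1+\dots+y_k,\qquad\text{and so}\quad r_0^2=r_1^2+\dots+r_k^2.
\end{equation}

Assume that at least two summands are not of Wishart type. Those of
Wishart type have $[\zeta_j]=1$, so Theorem~\ref{thm:FE} applies to
the others and gives a real dihedral group $\cG$. Let $\zeta_1$
belong to the rotation group $\cG_1$. Since $\cG_1$ acts freely on
the orbit of $0$, the function $\sum_{\gamma\in\cG_1}1/\gamma(w)$ is
a basic invariant of $\cG_1$ of the form $1/w+O(1)$. It therefore
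differs from $\zeta_1$ by a real constant. It follows that $y_1$ maps
each of the two open half planes into itself. So does
$y_j=r_j^2/(1/w-\beta_j)$ for every summand of Wishart type, and so
does the sum $h$ of $y_1$ and all these $y_j$.

Let $\sgn$ be $+1$ on rotations and $-1$ on reflections. For $w$ in
the upper half plane, every term of
$$\sum_{\gamma\in\cG}\sgn(\gamma)\,h(\gamma(w))$$
has positive imaginary part. But by \eqref{eq:ysum}, $h$ is $y_0$
minus the $y_i$ which belong to the reflections. Each of these
functions is invariant under some reflection, so the alternating sum
vanishes. This is a contradiction.

So we may assume that $a_2,\dots,a_k$ are of Wishart type. Then
$[\zeta_0]=[\zeta_1]$, which means $\zeta_0=\zeta_1+c$, and
\eqref{eq:ysum} becomes \eqref{eq:sum}.

Conversely, assume \eqref{eq:sum}, and put $\zeta_0:=\zeta_1+c$ and
$r_0^2:=r_1^2+s$. By \eqref{eq:RS},
$$K_{a_0}=\text{const}+\zeta_1+y_1+\dots+y_k
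=b_0+\zeta_0+r_0^2/\zeta_0$$
for a real $b_0$. Also $Q_{a_0}=[\zeta_1]=[\zeta_0]$. So $a_0$ is
universal by Lemma~\ref{lem:zeta}.

Finally, let $W(x)=x/s+O(x^2)$ be the inverse function of the right
hand side of \eqref{eq:sum}; it is analytic near $0$. By
\eqref{eq:g}, the series $g_1$ of $a_1$ is characterized by
$g_1(r_1/\zeta_1)=r_1w$. Thus \eqref{eq:sum} is equivalent to
\begin{equation}\label{eq:gsum}
g_1(z)=r_1W\Bigl(\frac{sz-cr_1z^2}{r_1+cz}\Bigr),
\end{equation}
which gives existence and uniqueness. For $c=0$ we have
$g_i(z)=r_iW(sz/r_i)$ for $i=0,1$, and this tends to $z$ locally
uniformly on $\CC$ as $r_1\to\infty$. For fixed large $r_1$, both
functions depend continuously on $c$ near $0$, uniformly on
$|z|\leq3$. Now apply Lemma~\ref{lem:real}.
\end{proof}

\begin{corollary}
Let $a_1,\dots,a_k$, $k\geq2$, be universal and free of second order.
\begin{enumerate}
\item If they have the same distribution, then their sum is universal
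if and only if they are of Wishart type.
\item If they have polynomial potentials, then their sum is universal
if and only if all these potentials are quadratic.
\end{enumerate}
\end{corollary}

\begin{proof}
Summands of Wishart type with a common $\beta$ satisfy \eqref{eq:sum}
with $c=0$. Together with the theorem this gives the first statement
and one direction of the second. If the potential is a polynomial,
then $w$ is a polynomial in $1/\zeta$. For $w=1/(\zeta_j+\beta_j)$
this forces $\beta_j=0$. Then $W(x)=x/s$, and \eqref{eq:gsum} is a
polynomial only for $c=0$, in which case $g_1(z)=z$.
\end{proof}

Let us write down the simplest solution with $c\neq0$. Take $k=2$,
$\beta_2=0$ and $b_1=0$, and write $r=r_1$. Then \eqref{eq:V} and
\eqref{eq:gsum} give
$$V'(x)=\frac1s\Bigl(\frac{(r^2+s)(x+2c)}{r^2+c^2+cx}-x\Bigr).$$
So $V$ is the sum of $-x^2/(2s)$, a linear term and a logarithm. For
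small $|c|$ it defines a convex model on $[-\frac52r,\frac52r]$,
which stays universal when we add an independent Gaussian matrix of
variance $s$.

\section{Products of positive ensembles}

We now define $\zeta$ by \eqref{eq:zeta} with $F_a=L_a$. For
independent positive unitarily invariant matrices with limits $a_i$,
the product $a_1\cdots a_k$ also describes the Hermitian matrix
$A_k^{1/2}\cdots A_2^{1/2}A_1A_2^{1/2}\cdots A_k^{1/2}$. This follows
by induction, as $A^{1/2}BA^{1/2}$ and $BA$ have the same
eigenvalues.

\begin{definition}
A universal element $a$ is \emph{positive} if $b>2r$ and its moments
are those of a probability measure $\mu$ on $[b-2r,b+2r]$. We then
write $b=\rho+r^2/\rho$ with $0<\rho<r$, and put
$$y:=1+\rho/\zeta .$$
We say that $a$ is \emph{of Jacobi type} if $y$, or equivalently
$\zeta$, is a M\"obius transformation of $w$.
\end{definition}

For Jacobi type, $xG_a(x)$ is a M\"obius function of $\zeta$, as it
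is for the Wishart, inverse Wishart and Jacobi ensembles.

We always have $y(0)=1$ and $y'(0)=\rho/\ff_1(a)>0$. The function
$xG_a(x)-1=\int t(x-t)^{-1}d\mu(t)$ is analytic on $(-\infty,0]$, has
negative derivative there, and maps this half line onto $[-1,0)$.
Hence $L_a$, $\zeta$ and $y$ continue analytically along $[-1,0)$,
with $L_a(-1)=0$ and $\zeta(-1)=-r^2/\rho$. This gives
\begin{equation}\label{eq:Ly}
L_a=\bigl(\zeta-\zeta(-1)\bigr)\,y,\qquad
y(-1)=1-\rho^2/r^2\in(0,1).
\end{equation}
In particular, $y$ determines the distribution of $a$ up to a
dilation.

\begin{theorem}\label{thm:product}
Let $a_1,\dots,a_k$, $k\geq2$, be positive universal elements which
are free of second order, and put $y_0:=y_1\cdots y_k$. Then
$a_1\cdots a_k$ is universal if and only if one of the following
holds.
\begin{enumerate}
\item[(i)] After renumbering, $a_2,\dots,a_k$ are of Jacobi type and
$y_0$ is a M\"obius function of $y_1$.
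\item[(ii)] The function $y_0$ is a basic invariant of a real
dihedral group, and the $y_i$ of the factors which are not of Jacobi
type are basic invariants of its components, one for each.
\end{enumerate}
For every $n\geq2$ there is a $k$ for which (ii) occurs with a group
of order $2n$, in such a way that all factors and the product have
the limit distributions of positive definite convex models.
\end{theorem}

Case (i) is the counterpart of Theorem~\ref{thm:sum}, and it is the
only case for two factors. Case (ii) has no additive counterpart.
There the dihedral solutions were ruled out by the sign of an
imaginary part, and this obstruction disappears when the $y_i$ are
multiplied.

\begin{proof}
Put $a_0=a_1\cdots a_k$ and $m_0=\ff_1(a_0)=\prod\ff_1(a_i)$. By
\eqref{eq:RS} the moments of $a_0$ are real. Note that $y_0(0)=1$ and
$y_0'(0)>0$. We show first that $a_0$ is universal if and only if
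\begin{equation}\label{eq:crit}
[\zeta_1]\cdots[\zeta_k]=\bigl[1/(y_0-1)\bigr].
\end{equation}

Suppose that $[\zeta_1]\cdots[\zeta_k]=[\zeta_0]$ for some series
$\zeta_0$ with residue $m_0$. By \eqref{eq:linear}, $\zeta_0$
converges and continues analytically along $[-1,0)$. So we may put
$u=w$ and $v=-1$. With $\theta=1+1/w$ this gives
$$\frac{\zeta_0-\zeta_0(-1)}\theta
=\prod_{i=1}^k\frac{\zeta_i-\zeta_i(-1)}\theta .$$
By \eqref{eq:RS} we also have
$L_{a_0}/\theta=\prod(L_{a_i}/\theta)$. Hence \eqref{eq:Ly} yields
\begin{equation}\label{eq:L0}
L_{a_0}=\bigl(\zeta_0-\zeta_0(-1)\bigr)\,y_0 .
\end{equation}

If $a_0$ is universal, then by Proposition~\ref{prop:Q} and
Lemma~\ref{lem:zeta} this applies to its own series $\zeta_0$, and
reads
$$\zeta_0^2+b_0\zeta_0+r_0^2
=\zeta_0\,\bigl(\zeta_0-\zeta_0(-1)\bigr)\,y_0 .$$
Evaluating at $w=-1$ shows that $\zeta_0(-1)$ is a root of
$x^2+b_0x+r_0^2$. If $-\rho_0\neq0$ is the other root, then
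$y_0=1+\rho_0/\zeta_0$, and \eqref{eq:crit} follows.

Conversely, assume \eqref{eq:crit}. Take $\zeta_0:=\rho_0/(y_0-1)$
with $\rho_0:=m_0y_0'(0)$. Then \eqref{eq:L0} has the form
$L_{a_0}=b_0+\zeta_0+r_0^2/\zeta_0$, where
\begin{equation}\label{eq:r0}
r_0^2=\frac{\rho_0^2}{1-y_0(-1)}>0,\qquad
b_0=\rho_0+r_0^2/\rho_0 .
\end{equation}
Since $Q_{a_0}=[\zeta_0]$, Lemma~\ref{lem:zeta} shows that $a_0$ is
universal.

Factors of Jacobi type drop out of the left hand side of
\eqref{eq:crit}. If at most $a_1$ remains, then \eqref{eq:crit} says
that $1/(y_0-1)$ is an affine function of $1/(y_1-1)$. As
$y_0(0)=y_1(0)=1$, this is (i). If at least two factors remain, then
\eqref{eq:crit} is equivalent to (ii) by Theorem~\ref{thm:FE}.

We turn to existence. Call a real analytic germ $f$ at $0$
\emph{admissible} if $f(0)=1$ and $f'(0)>0$. We claim that, for small
$\varepsilon>0$, the function $f(\varepsilon w)$ is the $y$ of a
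positive definite convex model. Let $h$ be the inverse function of
$f$, and put
$$r=1,\qquad\rho=\sqrt{1-f(-\varepsilon)},\qquad b=\rho+1/\rho .$$
With $z=1/\zeta$, the requirement $y=f(\varepsilon w)$ means
$w=h(1+\rho z)/\varepsilon$. We have $h(1-\rho^2)=-\varepsilon$ and
$b+z+z^{-1}=(z+\rho)(1+\rho z)/(\rho z)$. So by \eqref{eq:g} the
requirement is equivalent to
$$g(z)=\frac{1+w}{b+z+z^{-1}}
=\frac z{1+\rho z}\cdot\frac{\rho^2}\varepsilon\cdot
\frac{h(1+\rho z)-h(1-\rho^2)}{\rho z+\rho^2}.$$
This function has real coefficients, $g(0)=0$ and $g'(0)=1$. As
$\varepsilon\to0$, its three factors tend to $z$, $f'(0)$ and
$1/f'(0)$, uniformly on $|z|\leq3$, while $b\to\infty$. The claim
follows from Lemma~\ref{lem:real}.

Condition (ii) is preserved by $w\mapsto\varepsilon w$, which only
conjugates the group. Moreover, by \eqref{eq:r0}, a universal product
of the elements just constructed is a dilation of the element
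constructed from the product of the germs. So it suffices to satisfy
(ii) with admissible germs.

Take a real dihedral group of order $2n$ in which $w=0$ has trivial
stabilizer, and use the coordinate $U=1/w$. Choose real basic
invariants $\chi_0$ of the group and $\chi_1,\dots,\chi_{n+1}$ of its
components, all of the form $U+O(1)$ at $U=\infty$. Choose real
points $U_1,\dots,U_{n+1}$ with trivial stabilizers, such that
$U_1,\dots,U_{n+1},\infty$ lie in distinct orbits. For $M,\delta>0$
the functions
$$f_0=\frac{\chi_0+M}{\chi_0-M},\qquad
f_i=1+\frac\delta{\chi_i-\chi_i(U_i)}\quad(1\leq i\leq n+1)$$
are admissible. Let $M$ be large and $\delta$ small. Then $f_0$ has a
zero at $-M+O(1)$ and a pole at $M+O(1)$, and it has one zero and one
pole close to each finite pole of $\chi_0$. Each $f_i$ has a pole at
every point of the orbit of $U_i$ under its component, and one zero
close to each of these. All these zeros and poles are real and
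simple, and there are no others.

Read from left to right, $f_0/(f_1\cdots f_{n+1})$ thus has first a
zero, then disjoint pairs consisting of one zero and one pole, and
finally a pole. Hence its $l$-th zero $s_l$ lies to the left of its
$l$-th pole $t_l$, and
$$f_0=f_1\cdots f_{n+1}\prod_l\frac{1-s_lw}{1-t_lw}.$$
The additional factors are admissible M\"obius transformations, so
(ii) holds.
\end{proof}

For three factors the exceptional case can be given in closed form.
Put
$$p_1(t)=t-t^{-1},\qquad p_2(t)=t+t^{-1},\qquad
p_3(t)=p_1(t)/p_2(t).$$

\begin{corollary}
Let $a_1,a_2,a_3$ be positive universal elements which are free of
second order, at least two of them not of Jacobi type. Then
$a_1a_2a_3$ is universal if and only if, after renumbering,
\begin{equation}\label{eq:three}
y_i(w)=\Bigl(\frac{p_i(t(w))}{p_i(t(0))}\Bigr)^{\nu}
\qquad(i=1,2,3),
\end{equation}
where $t$ is a real M\"obius transformation with $1<t(0)<\infty$ and
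$\nu=\pm1$ is the sign of $t'(0)$. In this case no product of two of
the $a_i$ is universal. For $t(w)=2+\varepsilon w$ with small
$\varepsilon>0$, the functions \eqref{eq:three} belong to positive
definite convex models.
\end{corollary}

\begin{proof}
The functions $p_1,p_2,p_3$ are basic invariants for the involutions
$$\gamma_1(t)=-1/t,\qquad\gamma_2(t)=1/t,\qquad\gamma_3(t)=-t,$$
and each changes sign under the other two. Their product $p_1^2$ is a
basic invariant of $\{1,\gamma_1,\gamma_2,\gamma_3\}$. So
\eqref{eq:three} implies (ii).

Conversely, if the product is universal, then (ii) holds with a group
of order four. In a suitable real M\"obius coordinate $t$ this is the
group above, and we may assume that $y_i$ belongs to $\gamma_i$. The
multiplicative operation
$$f\mapsto\frac{f\cdot(f\circ\gamma_1)}
{(f\circ\gamma_2)(f\circ\gamma_3)}$$
sends $y_0$, $y_2$ and $y_3$ to $1$, and it sends $y_1$ to
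$(y_1/(y_1\circ\gamma_2))^2$. So $y_1\circ\gamma_2=\pm y_1$, and the
sign is negative because $y_1$ has degree two. The only odd M\"obius
transformations are $\lambda x$ and $\lambda/x$. Hence
$y_1=\lambda_1p_1^{\nu_1}$ with $\nu_1=\pm1$, and in the same way
$y_i=\lambda_ip_i^{\nu_i}$ for $i=2,3$. From $y_i(0)=1$ we get
$t(0)\notin\{0,\pm1,\infty\}$. Composing $t$ with an element of the
group, we can arrange $t(0)>1$. On $(1,\infty)$ all $p_i$ are
positive and have positive derivative. So $y_i'(0)>0$ forces each
$\nu_i$ to be the sign of $t'(0)$, which gives \eqref{eq:three}.

None of the three factors is of Jacobi type, so by
Theorem~\ref{thm:product} no product of two of them is universal. For
the last statement, apply the construction in the preceding proof to
the admissible germs $p_i(2+w)/p_i(2)$.
\end{proof}

With $t=e^x$, the relation $p_1p_2p_3=p_1^2$ behind these three
matrix models is the identity $\sinh x\cdot\cosh x\cdot\tanh x=\sinh^2x$.

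\end{document}
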